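# A Complete Classification of Certifiable All-Budget Laws for Finite Identification under Adversarial Answer Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner identifies one of finitely many hypotheses from a fixed list of queries while an adversary corrupts up to $e$ answers. Lex recently showed that a noiseless strategy of depth $d$ and an isolation witness of size $d+1$ certify the optimal cost $(d+1)e+d$ for every $e$. We determine exactly which affine laws $ae+b$ admit sound and complete certificates. Such a law occurs precisely when $a\ge2$ and $b\ge a-1$. For $b=a-1$, weighted witnesses turn Lex's sufficient condition into an equivalence. For $a=2$, finite strategy trees with loops are complete. In every remaining case, deciding whether a table obeys the law is $\Pi^0_1$-complete, so no sound and complete certificate system exists. In particular, $3e+2$ always has a polynomial-size certificate when it holds, while $3e+3$ is undecidable. The excess of the optimum over its linear part is bounded but need not be eventually periodic. Loop certificates also give every threshold and parity table a finite certificate for its optimum at all budgets.

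**Keywords:** exact learning, adversarial errors, query complexity, certifying algorithms, liar games, undecidability

# 1 Introduction

An unknown hypothesis belongs to a finite list, and a learner may ask only the queries in a given table. At most $e$ answers are false. For each fixed $e$, a finite search finds the optimal number of queries. We ask when a finite object can prove a formula for this number at all budgets.

The model is the Rényi–Ulam game with a restricted set of questions; see Pelc [2] for a survey. Lex [1] studied it from the viewpoint of certifying algorithms [3]. The central result of that paper is the *matched isolation law* [1, Theorem 18]. Suppose that a table has a noiseless strategy of depth $d$, and contains $d+1$ classes on which every query has at most one dissenting class. Then its optimum is $(d+1)e+d$ for every $e$.

That condition is only sufficient, and it yields only laws whose intercept is one less than their slope. Lex leaves open the extension of all-budget certificates to further tables, and names parities and thresholds as remaining cases.

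## 1.1 Contributions

Our main result, Theorem 2, settles for every affine law whether a complete certificate system exists. It has three ingredients.

First, we replace isolation witnesses by weighted witnesses and prove the converse of the matched law. The new condition covers tables of arbitrarily large slope whose largest isolation witness is a pair.

Second, we introduce loop certificates, which prove laws with larger intercepts. They are complete at slope two, and at slope three for binary tables. This covers all threshold and parity tables. We show explicitly that parity in dimension three has optimum $3e+3$, and we settle the one adaptive value left open in Lex's evaluation.

Third, and principally, we show that every law $ae+b$ with $b\ge a\ge3$ is undecidable. The reduction simulates a two-counter machine inside the identification game, starting from the position in which all classes have the same budget.

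The translation inequality in Lemma 3(d) is Berlekamp's argument [4], adapted to restricted queries. Loop certificates adapt the self-covering trees of Brázdil, Jančar and Kučera [5]. The slope estimate in Proposition 5 is an auxiliary application of multiplicative weights [6], and we do not count it as a contribution. Section 6 discusses these and other precedents.

# 2 Finite Identification and All-Budget Laws

## 2.1 Tables and Certificates

We use the model of [1]. A *table* $A$ has a set $\mathcal C$ of $M\ge2$ classes and $Q$ probes. Each probe partitions $\mathcal C$ into *blocks* according to its output, and every two classes are separated by some probe. The table is *binary* if each probe has at most two blocks.

Probes may be repeated. We write $\mathrm{OPT}_A(e)$ for the least worst-case number of adaptive probes that identifies the target when at most $e$ answers are false. An *isolation witness* is a set $\mathcal I$ of at least two classes such that every probe has a block containing all but at most one member of $\mathcal I$. Every pair is an isolation witness, and so is every triple in a binary table.

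**Definition 1** (Certificate system) For integers $a,b$, let $\mathcal L(a,b)$ be the set of tables with $\mathrm{OPT}_A(e)=ae+b$ for all $e\ge0$. A *sound and complete certificate system* for this law is an algorithm that takes a table and a finite string, and accepts some string with $A$ exactly when $A\in\mathcal L(a,b)$.

No bound is placed on certificate length or checking time. Thus a system exists exactly when $\mathcal L(a,b)$ is recursively enumerable.

## 2.2 The Classification

**Theorem 2** (Classification of affine laws) *The set $\mathcal L(a,b)$ is nonempty if and only if $a\ge2$ and $b\ge a-1$. In this range:*

1. *If $b=a-1$, then $A\in\mathcal L(a,b)$ if and only if $A$ has a noiseless strategy of depth $b$ and a weighted witness of weight $a$. These form a polynomial-size certificate.*
2. *If $a=2$, then $A\in\mathcal L(2,b)$ if and only if $\mathrm{OPT}_A(0)\ge b$ and $A$ has a $(2,b-1)$-loop certificate. Membership is decidable.*
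3. *If $b\ge a\ge3$, then $\mathcal L(a,b)$ is $\Pi^0_1$-complete.*

*Hence a law that occurs has a sound and complete certificate system if and only if $b=a-1$ or $a=2$.*

The three parts are Theorem 6, Corollary 9 and Theorem 21. The range of $(a,b)$ is established after Lemma 14.

## 2.3 Positions and Their Values

A *position* $x\in\mathbb N^{\mathcal C}$ gives each class a number of *lives*, and $c$ is *live* if $x_c>0$. Put $x(S)=\sum_{c\in S}x_c$ and $|x|=x(\mathcal C)$. Throughout, $n=e+1$, so the game starts at $n\mathbf 1$.

For $B\subseteq\mathcal C$, the position $x^B$ is obtained by *charging* each class outside $B$: it loses one life if it has any. Answering a probe with its block $B$ leads to $x^B$. Off-table answers never help the adversary [1, Corollary 23]. The game ends when at most one class is live.

Let $\mathrm{OPT}(x)$ be the optimal number of further probes, and define
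$$
V(x)=\begin{cases}\mathrm{OPT}(x)+1,&\text{if at least two classes are live},\\ |x|,&\text{otherwise.}\end{cases}
$$
Thus $\mathrm{OPT}_A(e)=V(n\mathbf 1)-1$. The value depends only on how the probes partition the live classes, and probes constant on those classes are irrelevant.

**Lemma 3** (Properties of the value)

(a) *$V$ is monotone, and $x(\mathcal I)\le V(x)\le|x|$ for every isolation witness $\mathcal I$.*

(b) *Every probe satisfies $V(x)\le1+\max_BV(x^B)$, the maximum being over its blocks. If two classes are live, some probe, called optimal, gives equality.*

(c) *$V(x+y)\le V(x)+V(y)$. In particular, one additional life raises $V$ by at most one.*

(d) *Let $\kappa\ge2$, and suppose every set of $\kappa$ classes is an isolation witness. If $x$ has at least $\kappa$ live classes, then $V(x^\emptyset)\le V(x)-\kappa$.*

The proof is in Appendix A.1.

# 3 Weighted Witnesses and the Matched Law

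**Definition 4** (Weighted witness) A *weighted witness* is a vector $p\in[0,1]^{\mathcal C}$ such that every probe has a block $B$ with $p(\mathcal C\setminus B)\le1$. Its *weight* is $|p|$. Let $\alpha(A)$ be the largest weight.

The indicator of an isolation witness is a weighted witness, so $\alpha(A)\ge2$. Once a block is chosen for each probe, the witnesses form a polytope defined by $0/1$ coefficients. Hence $\alpha(A)$ is attained by a rational vector of polynomial bit length.

**Proposition 5** (Slope estimate) *For all $n\ge1$,*
$$\alpha(A)\,n\le V(n\mathbf 1)\le\alpha(A)\,n+M+Q.$$

The proof is in Appendix A.2.

**Theorem 6** (Matched law and its converse) *For $d\ge1$, a table satisfies $\mathrm{OPT}_A(e)=(d+1)e+d$ for all $e\ge0$ if and only if it has a noiseless strategy of depth $d$ and a weighted witness of weight $d+1$.*

*Proof* The law says that $V(n\mathbf 1)=(d+1)n$ for all $n\ge1$. The strategy gives $V(\mathbf 1)\le d+1$, and Lemma 3(c) gives the upper bound for all $n$. The witness gives the lower bound by Proposition 5. Conversely, the law at $e=0$ supplies the strategy, and Proposition 5 forces $\alpha(A)=d+1$. $\square$

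*Example 1* (Weights are necessary) Take classes $0,1,\dots,2d$ with $d\ge2$. For every pair of nonzero classes $i,j$, include a probe with blocks $\{i\}$, $\{j\}$ and the rest. A perfect matching gives a strategy of depth $d$. The weights $p_0=1$ and $p_i=1/2$ for $i\ne0$ form a witness of weight $d+1$. The optimum is therefore $(d+1)e+d$. However, every triple is split three ways by some probe, so no isolation witness has more than two classes.

# 4 Loop Certificates

## 4.1 Soundness and Completeness

For a transcript of length $\tau$, let $\mu\in\mathbb N^{\mathcal C}$ count the answers that disagree with each class. These counts are not truncated. Let $\sigma_\kappa(\mu)$ be the sum of the $\kappa$ smallest entries of $\mu$, where $2\le\kappa\le M$.

**Definition 7** (Loop certificate) Let $s$ be an integer. A *$(\kappa,s)$-loop certificate* is a finite tree in which each internal node carries a probe and has one child per block. Writing $\tau_v$ and $\mu_v$ for the depth and counts of a node $v$, we require:

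1. every node $v$ satisfies $\sigma_\kappa(\mu_v)\ge\tau_v-s$;
2. every leaf $v$ names a proper ancestor $u$ with $\sigma_\kappa(\mu_v-\mu_u)\ge\tau_v-\tau_u$.

The object mentions no budget. It can be checked in time polynomial in its size and that of the table.

**Theorem 8** (Loop certificates) *Consider the following statements.*

(i) *$A$ has a $(\kappa,s)$-loop certificate.*

(ii) *Some unending strategy keeps $\sigma_\kappa(\mu)\ge\tau-s$ at all times, against all answers.*

(iii) *$V(n\mathbf 1)\le\kappa n+s$ for every $n\ge1$.*

*For every table, (i) and (ii) are equivalent and imply (iii). If every set of $\kappa$ classes is an isolation witness, all three are equivalent.*

*Proof* (i)⇒(ii). Follow the tree, jumping from each leaf to its named ancestor. At a node $v$, the actual transcript satisfies $\mu(S)-\tau\ge\mu_v(S)-\tau_v$ for every $\kappa$-set $S$. Tree edges preserve this inequality, and so do jumps, by condition 2. Condition 1 now gives (ii).

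(ii)⇒(i). Label each node of the strategy by the nonnegative integer vector $(\mu(S)-\tau+s)_{|S|=\kappa}$. By Dickson's lemma, every infinite branch contains a node whose label dominates that of a proper ancestor. Cut each branch at its first such node. The resulting tree is finite by König's lemma, and domination is condition 2.

(ii)⇒(iii). Play from $n\mathbf 1$ until fewer than $\kappa$ classes are live. By (ii), this happens within a bounded time. One step earlier, $\kappa$ counts were below $n$. Hence the $\kappa$ smallest counts are now at most $n$, and they include those of all live classes. The final position has
$$V(x)\le|x|=\kappa n-\sigma_\kappa(\mu)\le\kappa n+s-\tau .$$
Apply Lemma 3(b) backwards along the strategy.

(iii)⇒(ii), under the extra hypothesis. Fix $\mu$. For $n>\max_c\mu_c$, the integers $V(n\mathbf 1-\mu)-\kappa n$ are nondecreasing by Lemma 3(d), and are at most $s$ by monotonicity. They therefore stabilise at some value $H(\mu)\le s$.

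Lemma 3(a) gives $H(\mu)\ge-\sigma_\kappa(\mu)$. Lemma 3(b), applied at a large $n$, gives a probe all of whose answers lower $H$ by at least one. Always asking such a probe keeps $-\sigma_\kappa(\mu)\le H(\mu)\le s-\tau$. $\square$

**Corollary 9** (Slope two) *A table lies in $\mathcal L(2,b)$ if and only if $\mathrm{OPT}_A(0)\ge b$ and it has a $(2,b-1)$-loop certificate. Membership is decidable.*

*Proof* By Theorem 8, the certificate exists exactly when $\mathrm{OPT}_A(e)\le2e+b$ for all $e$. Lemma 3(d) gives $\mathrm{OPT}_A(e)\ge\mathrm{OPT}_A(0)+2e$. To decide membership, check $e=0$, and then search in parallel for a certificate and for a budget at which the law fails. $\square$

## 4.2 Threshold and Parity Tables

A threshold table has linearly ordered classes, with one probe for each cut. The parity table of dimension $m$ has classes $\mathbb F_2^m$, with the nonzero linear forms as probes.

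**Corollary 10** (Binary tables of slope three) *Let $A$ be binary with $\alpha(A)=3$. There are $b$ and $e_0$ such that $\mathrm{OPT}_A(e)=3e+b$ for all $e\ge e_0$. The whole function $\mathrm{OPT}_A$ has a finite certificate, computable from $A$. This applies to every threshold or parity table with at least three classes.*

*Proof* The sequence $\mathrm{OPT}_A(e)-3e$ is nondecreasing by Lemma 3(d) and bounded by Proposition 5. It therefore equals some $b$ from some $e_0$ onwards. Theorem 8 supplies a $(3,b-2)$-loop certificate.

Add exact fixed-budget certificates for $e\le e_0$, such as those of [1, Section 6]. The value at $e_0$ and Lemma 3(d) prove the lower bound at all larger budgets. Enumeration finds these objects. Appendix A.3 shows that $\alpha=3$ for the two families. $\square$

**Proposition 11** (Two parity results) *The parity table of dimension three has $\mathrm{OPT}_A(e)=3e+3$ for all $e\ge0$. The parity table of dimension five has $\mathrm{OPT}_A(2)=12$.*

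The strategies are given in Appendix A.3. The first law has a form that no matched isolation certificate can prove. The second value is the only one of the 303 sweep values left uncertified in [1].

# 5 Laws without Complete Certificates

We construct a table on which the learner must ask a sequence of probes that spells out a computation. Each of these probes has one intended answer. Any other answer lets the learner finish in time. Any incorrect probe lets the adversary prevent this.

## 5.1 Composite Tables

**Definition 12** (Composite table) Take two or more tables on disjoint class sets, called *units*. For a probe $q$ of a unit $U$, the *local probe* on the union has the blocks of $q$, together with each other unit as a single block. A table on the union is *composite* if it contains all local probes. It may contain other probes too.

Write $V_U(x)$ for the value, in the table $U$ itself, of the restriction of $x$ to $U$. A pair $(x,t)$ is *safe* if $V_U(x)\le t$ for every unit, and $x_c+x_{c'}\le t$ for all $c,c'$ in different units. It is *strictly safe* if, in addition, at most one unit has $V_U(x)=t$.

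**Lemma 13** (Escape) *In a composite table:*

(a) *If $(x,t)$ is strictly safe, then $V(x)\le t$.*

(b) *Let $(x,t)$ be safe with at least two live classes, and let $B$ be a subset of a unit $U$. If $|B|=1$ or $V_U(x^B)\le t-1$, then $(x^B,t-1)$ is strictly safe. Hence $V(x^B)\le t-1$.*

*Proof* We first prove strict safety in (b). Any two classes have at most $t$ lives together; within a unit this follows from Lemma 3(a). As two classes are live, $t\ge2$ and each class has at most $t-1$ lives.

Every unit $W$ therefore has $V_W(x^\emptyset)\le t-2$. This is Lemma 3(d) with $\kappa=2$ if $W$ has two live classes, and is immediate otherwise. Thus $V_W(x^B)\le t-2$ for $W\ne U$. If $|B|=1$, Lemma 3(c) gives $V_U(x^B)\le t-1$.

Now take two classes in different units. If both are live in $x$, at least one loses a life. Otherwise their total is already at most $t-1$. This proves strict safety.

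For (a), induct on $t$. The case of at most one live class is immediate. Otherwise choose $U$ with $V_U(x)$ largest. Ask the local version of a probe optimal in $U$. If $U$ has at most one live class, then $V_U(x)\le t-1$ and any probe of $U$ will do. Every block inside $U$ satisfies the hypothesis of (b). So does every other block $W$, because $V_W(x)\le t-1$. Induction and Lemma 3(b) finish the proof. $\square$

**Lemma 14** (Padding) *Let $A'$ consist of two copies of $A$ as units, with only the local probes. Then $\mathrm{OPT}_{A'}(e)=\mathrm{OPT}_A(e)+1$ for every $e$.*

*Proof* The pair $(n\mathbf 1,V_A(n\mathbf 1)+1)$ is strictly safe, since $V_A(n\mathbf 1)\ge2n$. Conversely, every first probe has a whole copy of $A$ as a block. Answering with that block leaves the copy untouched. $\square$

A *guard* of size $k$ is the table on classes $1,\dots,k$ whose probes separate one class from the rest. By Lemma 3(a) its value is $|x|$, so it belongs to $\mathcal L(k,k-1)$. Padding now shows that $\mathcal L(a,b)\ne\emptyset$ whenever $a\ge2$ and $b\ge a-1$. Conversely, if $A\in\mathcal L(a,b)$, then Proposition 5 gives $a=\alpha(A)\ge2$ and $b+1=V(\mathbf 1)\ge a$.

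## 5.2 A Comparison Gadget

Fix $k\ge3$ for the rest of the section.

**Definition 15** (Gadget) The *gadget* has a *core* $\{o,u_1,\dots,u_{k-1},u'_1,\dots,u'_{k-1}\}$ and two *markers* $z,w$. Its first *column* is $\{u_1,u'_1,z\}$. For $2\le i\le k-1$, its $i$th column is $\{u_i,u'_i\}$. It has the following probes.

- The $i$th *column probe* makes each class of column $i$ a singleton block, and puts all other classes in one block.
- One *fork probe* has blocks $\{u_1,\dots,u_{k-1}\}$, $\{o,u'_1,\dots,u'_{k-1}\}$, $\{z\}$ and $\{w\}$. The other exchanges the roles of $u$ and $u'$.

Let $\langle m,\zeta,\omega\rangle$ be the position with $m$ lives on each core class, $\zeta$ on $z$, and $\omega$ on $w$.

**Lemma 16** (Gadget values)

(a) *If $\zeta\le m$, then $V\langle m,\zeta,0\rangle\le km$.*

(b) *If $2(\zeta-m)\le m$ and $\omega\le m$, then $V\langle m,\zeta,\omega\rangle\le km+1$. If also $m\ge1$, every answer to a fork probe leaves value at most $km$.*

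(c) *If $\zeta>m$ or $\omega>0$, then $V\langle m,\zeta,\omega\rangle\ge km+1$. This remains true after adding any probes that are constant on the core.*

The proof is in Appendix A.4. In the stated range, an excess of lives on a marker costs exactly one probe, whatever its size. This lets us test an unbounded counter with a bounded margin.

A *counter* is the gadget without $w$, and a *timer* is the gadget without $z$. Lemma 16 applies to both, with zero lives on the missing marker.

## 5.3 The Simulating Table

A two-counter machine has increment instructions, a halt instruction, and conditional instructions that branch on zero and otherwise decrement. Non-halting from zero counters is $\Pi^0_1$-complete [7].

We encode the machine as a directed graph of *actions*. An action $\gamma$ adds a vector $\delta(\gamma)\in\{-1,0,1\}^4$ to four integer registers $D_1,\dots,D_4$, initially zero. It then *tests* some registers, and a test passes if the register is at most $1$.

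The initial action $\gamma_0$ adds $1$ to every register and has no incoming edge. Thereafter the registers hold $1+c$ and $1-c$ for each machine counter $c$. An increment instruction becomes one action with no test. A conditional instruction becomes two actions: one tests $1+c$, and the other decrements $c$ and then tests $1-c$. The halt instruction has no action. Edges lead from each action to the actions of the next instruction.

A *run* is a walk from $\gamma_0$ on which all tests pass. Runs correspond exactly to initial segments of the computation.

Form a graph $\Gamma$ with a vertex $(\gamma,i)$ of *phase* $i$ for each action $\gamma$ and each $1\le i\le k$. Add a vertex $\mathsf{out}$ of phase $k$. The edges are
$$(\gamma,i)\to(\gamma,i+1),\qquad(\gamma,k)\to(\gamma',1)\ \text{ whenever }\gamma\to\gamma',\qquad(\gamma,k-1)\to\mathsf{out}.$$
The *root* is $(\gamma_0,1)$. A *window* is a directed path with $k$ vertices, or a shorter one starting at the root. Phases advance cyclically, so any $k$ consecutive vertices of a walk are distinct.

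The units of the table are:

- a guard $G_v$ of size $k$ for each vertex $v$;
- further guards $K_1,\dots,K_k$ of size $k$, which control the first $k$ steps;
- four counters, one per register, and two timers.

We refer to the counters and timers as gadgets. The gadgets *tested at* $(\gamma,k)$ are the counters whose registers $\gamma$ tests. The gadgets tested at $\mathsf{out}$ are the two timers. Nothing is tested at other vertices.

**Definition 17** (Simulating table) The table has all local probes and the following two kinds of probe.

For each window $(p_1,\dots,p_h)$, with $p_h$ of phase $i$, there is a *step probe*. It has a *main block*, and each of its other blocks lies within one unit. A guard or core is *held* if it lies wholly in the main block.

1. $G_{p_h}$ lies outside the main block and forms two blocks: its class $1$ and the rest.
2. $G_{p_1},\dots,G_{p_{h-1}}$ are held. If $p_1$ is the root, $K_h$ is held. If $h=1$, every $G_v$ with $v$ not the root is held.
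3. In every other guard, class $i$ is a singleton block and the rest lies in the main block.
4. If $h=1$, each core lies outside the main block and is split as by the first fork probe. If $h>1$, a core forms its own block when $i=k$ and its gadget is not tested at $p_h$, or when $i=1$ and its gadget is tested at $p_{h-1}$. Otherwise it is held.
5. Each timer marker is a singleton block. The marker of counter $j$ is a singleton block if $p_h=(\gamma,i)$ with $i\le1-\delta_j(\gamma)$. Otherwise it lies in the main block.

An *exit probe* has $G_{\mathsf{out}}$, each core and each marker as blocks. It splits every other guard into two blocks, one chosen class and the rest. There is an exit probe for every choice of these classes.

Every guard is an isolation witness of this table. On each gadget, every probe either restricts to one of the gadget's own probes or is constant on the core. By monotonicity, the lower bounds of Lemmas 3(a) and 16(c) therefore hold for the whole table.

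## 5.4 The Main Line

Let $v_1,\dots,v_\tau$ be a walk from the root. Its *main line* starts at $n\mathbf 1$. At step $j$ the learner asks the step probe for the last $\min(j,k)$ vertices of $v_1,\dots,v_j$, and receives the main block. Write
$$\tau=rk+i\quad(0\le i<k),\qquad t=kn+1-\tau .$$
Steps are grouped into *rounds* of length $k$. The *slack* of a guard $G$ is $t-x(G)$. A gadget is *exposed* if $\tau=0$ or if it is tested at $v_\tau$.

**Lemma 18** (Main-line positions) *Suppose that no class, except possibly a timer marker, has been charged while having no lives.*

1. *At $\tau=0$, every slack is $1$. For $\tau\ge1$, all slacks are nonnegative, and $K_h$ has positive slack exactly when $h>\tau$. For such $\tau$ and a non-root vertex $v$, the guard $G_v$ has positive slack exactly when $v$ is among the last $k-1$ vertices of the walk.*
2. *All classes of a given core have the same number $m$ of lives. For an exposed gadget, $m=n-r$ and $t=km+1$. For any other gadget, $m=n-r-1$ and $t=km+k+1-i\ge km+2$.*
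3. *A timer marker has $\max(n-\tau,0)$ lives. If $i=0$, the marker of counter $j$ has $n-r+D_j$ lives, where $D_j$ is its register after the first $r$ actions of the walk.*

*Proof* A step raises the slack of a guard by $k-1$ under rule 1, lowers it by $1$ under rule 2, and preserves it under rule 3.

The first step gives every non-root $G_v$ slack zero. A later visit to $v$ raises this to $k-1$, and the next $k-1$ steps return it to zero. The root guard has slack $k$ after step 1, and is held only in steps $2,\dots,k$. The guard $K_h$ is held only in step $h$. This proves part 1.

Each core is charged in step 1, and once more for each round. That charge occurs in the last step of the round, unless the gadget is tested there. In that case it occurs one step later. This proves part 2.

A timer marker is charged in every step. The marker of counter $j$ is charged $1-\delta_j(\gamma)$ times in a round of action $\gamma$. This proves part 3. $\square$

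## 5.5 Halting Machines

**Proposition 19** (Forced simulation) *If there is no run with $L$ actions, then $V(n\mathbf 1)\ge kn+2$ for every $n\ge Lk+2$.*

*Proof* Suppose $V(n\mathbf 1)\le kn+1$. Consider a main-line position $x$ at a time $\tau\le Lk$ with $V(x)\le t$. Every class has at least two lives, so Lemma 18 applies.

Call a probe *admissible* if all its answers leave value at most $t-1$. One exists by Lemma 3(b). There are two obstructions.

**(G)** An admissible probe is not constant on a guard of slack zero. Otherwise the block containing the guard leaves value at least $t$.

**(T)** An admissible probe is not constant on the core of an exposed timer, or of an exposed counter with $D_j\ge2$. Otherwise answer with the block containing that core. The marker keeps at least $n-\tau-1\ge1$ lives in the first case, and at least $m+1$ in the second. Lemma 16(c) gives value at least $km+1=t$.

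We show that every admissible probe is a step probe that extends the walk.

At $\tau=0$, every probe except the step probe with $h=1$ is constant on the core of at least one timer. The claim follows from (T). Now let $\tau\ge1$.

*Local probes.* The guard $K_1$ has slack zero. So does some $G_v$, because $\Gamma$ has at least $k$ non-root vertices. A local probe is constant on one of these two guards, contrary to (G).

*Exit probes.* By (G), $G_{\mathsf{out}}$ must have positive slack. Since $\mathsf{out}$ has no successor, $v_\tau=\mathsf{out}$. The timers are then exposed, contrary to (T).

*Windows starting at the root.* The probe holds $K_h$, so $h>\tau$. If $h>\tau+1$, it also holds the guard of the unvisited non-root vertex $(\gamma_0,h-1)$, contrary to (G). Thus $h=\tau+1$. The first $k-1$ vertices of a walk from the root are forced, so the window extends the walk.

*Other windows.* Such a window has $k$ vertices and avoids the root. By (G), its first $k-1$ vertices are the last $k-1$ vertices of the walk. Their phases determine their order, so this window also extends the walk.

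Answering with the main block preserves $V(x)\le t$. We therefore obtain a walk with $Lk+1$ vertices. The probe asked after each of its first $L$ rounds is constant on all cores. By (T), the tests of all $L$ actions pass. They form a run, a contradiction. $\square$

## 5.6 Non-Halting Machines

**Proposition 20** (Faithful simulation) *If the machine never halts, then $V(n\mathbf 1)\le kn+1$ for every $n\ge1$.*

*Proof* Put $R=\lceil(n-1)/k\rceil$. Follow the walk of the first $R$ actions of the infinite run, with its last vertex replaced by $\mathsf{out}$. At time $Rk$, ask an exit probe that chooses a live class in each split guard that has one. For $n=1$, the exit probe is the first probe.

We show that every answer other than a main block leaves value at most $t-1$. This includes all answers to the exit probe. Lemma 3(b), applied backwards along the main line, then proves the proposition.

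Since $k\ge3$,
$$n-1\le Rk\le n+k-2,\qquad 2R\le n,\qquad t\ge(k-1)(n-1)+2\ge2n\quad(\tau\le Rk).$$
Every class other than a timer marker is charged at most twice per round. It is therefore live whenever it is charged, and Lemma 18 applies. The guard $K_1$ contains two live classes throughout: this is clear at $\tau=0$, and afterwards it has $t\ge2n$ lives.

*Claim.* Unless $\tau=0<R$, every gadget has value at most $t-1$ once its marker is charged.

We check the four cases.

- *Exposed counter.* Its register is at most $1$, so the charged marker has at most $m$ lives. Lemma 16(a) gives value at most $km=t-1$.
- *Exposed timer.* Here $\tau=Rk\ge n-1$, so the charged marker has no lives. Lemma 16(a) again gives value at most $t-1$.
- *Other timer.* The charged marker has at most $n-r-1=m$ lives. Lemma 16(b) gives value at most $km+1\le t-1$.
- *Other counter.* The charged marker has at most $n-1=m+r$ lives. If $r<R$, then $3r\le n-2$, so $2r\le m$ and Lemma 16(b) applies. If $r=R$, then $t=km+k+1$ and $2(R-1)\le m$. Removing one more life from the marker and using Lemmas 16(b) and 3(c) gives value at most $km+2\le t-1$.

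It follows that $(x,t)$ is safe throughout the main line. Guards have nonnegative slack, and any two classes have at most $2n\le t$ lives. Gadgets have value at most $t$ by the claim and Lemma 3(c), or by Lemma 16(b) when $\tau=0$.

Every non-main block $B$ lies in a unit $U$. By Lemma 13(b), it remains to check that $V_U(x^B)\le t-1$ when $|B|>1$.

- If $B$ is a core, use the claim.
- If $B$ is part of a core in the first step, use the second assertion of Lemma 16(b).
- If $B$ is the larger part of a split guard, then the omitted class is live or the guard has no lives. In both cases at most $t-1$ lives remain.
- If $B=G_{\mathsf{out}}$ in the exit probe, that guard has positive slack. $\square$

## 5.7 Undecidability and Aperiodicity

**Theorem 21** (Undecidable laws) *For all fixed integers $b\ge a\ge3$, the set $\mathcal L(a,b)$ is $\Pi^0_1$-complete. In particular, it is not recursively enumerable.*

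*Proof* Each value $\mathrm{OPT}_A(e)$ is computable, so the set is in $\Pi^0_1$.

Given a machine, build the simulating table with $k=a$. Lemma 16(c), applied to a timer, gives $V(n\mathbf 1)\ge kn+1$. Every unit has value at most $kn+1$ at $n\mathbf 1$, so Lemma 13(a) gives $V(n\mathbf 1)\le kn+2$. Thus
$$\mathrm{OPT}_A(e)\in\{ke+k,\;ke+k+1\}\qquad\text{for every }e\ge0.\tag{1}$$

If the machine never halts, Proposition 20 gives the first value at every budget. If it halts, Proposition 19 gives the second at all large budgets. This reduces non-halting to $\mathcal L(a,a)$. Applying Lemma 14 a further $b-a$ times gives the reduction to $\mathcal L(a,b)$. $\square$

This completes the proof of Theorem 2. It also shows that no computable function of the table bounds the first budget at which one of these laws fails. Allowing finitely many exceptions and a periodic intercept still does not describe all tables.

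**Corollary 22** (An aperiodic optimum) *There is a table for which $\mathrm{OPT}_A(e)-3e\in\{3,4\}$ for every $e$, and this sequence is not eventually periodic.*

*Proof* Choose a non-halting machine that executes some increment action $\gamma^*$ infinitely often, with unbounded gaps. Take $k=3$ and make two changes to the construction. Keep the edge $(\gamma,k-1)\to\mathsf{out}$ only for $\gamma=\gamma^*$. In rule 3, always make class $1$ the singleton of $K_1$. Lemma 18 and (1) are unaffected.

Let $n=Rk$ with $R\ge1$. If the $R$th action of the run is $\gamma^*$, the proof of Proposition 20 applies, because class $1$ of $K_1$ is charged only $n-1$ times. Hence $V(n\mathbf 1)=kn+1$.

Otherwise suppose $V(n\mathbf 1)\le kn+1$, and repeat the argument of Proposition 19. Lemma 18 holds through time $n+1$. Indeed, by then class $1$ of $K_1$ has been charged $n$ times, and every other relevant class at most $2R+1\le n$ times.

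Obstruction (T) holds through time $n-k$. Thus the first $R-1$ rounds follow the run and avoid $\mathsf{out}$. Since $\gamma^*$ is the only action of its instruction, the $R$th action of the walk is not $\gamma^*$. The walk therefore continues to time $n+1$ without reaching $\mathsf{out}$.

At that time (G) excludes local and exit probes. The guard $K_1$ has slack zero and its class $1$ has no lives, so the main answer to any step probe leaves it unchanged. No probe is admissible, a contradiction.

Consequently $V(Rk\mathbf 1)=k(Rk)+1$ exactly when the $R$th action is $\gamma^*$. This set of indices is infinite and has unbounded gaps. $\square$

# 6 Related Work

*Certificates for identification with errors.* The closest work is Lex [1], which supplies the model, the isolation bound and the all-budget certification problem. Its matched law is the sufficient direction of Theorem 6 for $0/1$ weights. It also proves NP-hardness at budget zero. The obstruction in Theorem 21 is of a different kind: each individual budget is computable, but their conjunction is undecidable.

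*Liar games and fault-tolerant decision trees.* Kenyon and Yao [8] introduced decision trees with a bounded number of faults. The upper bound $(d+1)e+d$ is due to Maharjan and Watson [9, Lemma 2] in the binary model. The translation and volume bounds are Berlekamp's [4]. Theorem 8 uses translation to combine optimal strategies for separate budgets into one strategy.

*Parameters of exact learning.* Weighted witnesses are fractional relatives of the extended teaching dimension of Moshkov [10] and Hegedűs [11], and of the density of Bshouty and Makhoul [12]. Those parameters bound noiseless depth. The potential argument in Appendix A.2 follows the weighted majority method [6].

*Games on counters.* Self-covering trees describe winning strategies in safety games on vector addition systems [5]. Letting one player simulate a counter machine while the other challenges its tests is an established technique, used for monotonic games [13] and robot games [14]. Larsson and Wästlund [15] prove undecidability for games on heaps. Those models allow control states or general integer moves. The identification game has no control state, each answer charges the complement of a block, and all classes start equal. Our construction produces the control and the tests under these restrictions.

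# 7 Limitations

The reduction uses many-valued probes. For a fixed law this is unavoidable: a binary table with $\mathrm{OPT}_A(0)=b$ has at most $2^b$ classes, so there are finitely many such tables up to relabelling and repeated probes. We do not settle the binary problem in which the law is part of the input.

We give no useful bound on the size of loop certificates. Corollary 10 gives an algorithm for each threshold or parity table, but no closed formula across these families. Theorem 21 excludes complete systems, although individual tables obeying its laws may have short certificates.

# 8 Conclusion

With weighted witnesses, the matched isolation law characterises the tables of optimum $(d+1)e+d$. Loop certificates handle every law of slope two and every binary table of slope three. For general tables no further affine law has a complete certificate system. From slope three onwards, raising the intercept above the matched value by a single probe makes the law undecidable.

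# A Proofs

## A.1 Properties of the Value

*Proof of Lemma 3* We use two results of [1]. The function $\mathrm{OPT}(x)$ is monotone [1, Lemma 22]. If $x$ is supported on an isolation witness and has at least two live classes, then $\mathrm{OPT}(x)=|x|-1$ [1, Theorem 17].

(a) A probe separating two live classes removes at least one life under every answer. Hence $V(x)\le|x|$. The quoted results give $V(x)\ge x(\mathcal I)$ when $\mathcal I$ has two live classes. Applied to pairs, they give $V(x)\ge x_c+1$ for every $c$ when two classes are live. In particular, $V(x)\ge x_c$ always. This covers the remaining cases of the lower bound and of monotonicity.

(b) If at most one class is live, some block has $x^B=x$. Otherwise $\mathrm{OPT}(x)\le1+\max_B\mathrm{OPT}(x^B)$. The maximum is attained at a nonzero position, and every nonzero $y$ has $\mathrm{OPT}(y)+1\le V(y)$. This proves the inequality.

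For equality, take the first probe of an optimal strategy. A successor with two live classes has value at most $V(x)-1$. Any other successor has value at most $\max_cx_c\le V(x)-1$.

(c) Induct on $V(x)+V(y)$. If each position has at most one live class, then $V(x+y)\le|x|+|y|=V(x)+V(y)$. Otherwise suppose $x$ has two, and take a probe optimal for $x$. Since $(x+y)^B\le x^B+y$,
$$V(x+y)\le1+\max_BV(x^B+y)\le V(x)+V(y).$$

(d) Induct on $V(x)$. If $x^\emptyset$ has at most $\kappa$ live classes, extend them to a $\kappa$-set $S$ of classes live in $x$. Then
$$V(x^\emptyset)\le|x^\emptyset|=x(S)-\kappa\le V(x)-\kappa.$$
Otherwise every $x^B$ has at least $\kappa$ live classes. Take a probe optimal for $x$. Since $(x^\emptyset)^B=(x^B)^\emptyset$, induction gives
$$V(x^\emptyset)\le1+\max_B\bigl(V(x^B)-\kappa\bigr)=V(x)-\kappa.\qquad\square$$

## A.2 The Slope Estimate

*Proof of Proposition 5* For a weighted witness $p$, we prove $V(x)\ge p\cdot x$ by induction on $V(x)$. With at most one live class, this follows from $p_c\le1$. Otherwise take an optimal probe and a block with $p(\mathcal C\setminus B)\le1$. Then $V(x)\ge1+p\cdot x^B\ge p\cdot x$.

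For the upper bound, a *move* is either a probe or a charge to one named class. There are $M+Q$ moves. By Lemma 3(b) and (c), any rule that always reaches the zero position within $T'$ moves proves $V(n\mathbf 1)\le T'$.

Fix $\beta>\alpha(A)$, $0<\varepsilon<1$ and an integer $N\ge1$. Maintain virtual counts $\nu_c$, initially zero, and set
$$W=\sum_c(1-\varepsilon)^{\nu_c},\qquad p_c=\beta(1-\varepsilon)^{\nu_c}/W .$$
The vector $p$ has weight $\beta$, so it is not a witness. Hence there is a move each of whose outcomes charges a set of $p$-weight greater than $1$. Request such a move.

Execute a given move only on its requests numbered $1,N+1,2N+1,\dots$. On its other requests, reuse its latest outcome. In either case, increase $\nu$ by one on the charged set.

Each request multiplies $W$ by at most $1-\varepsilon/\beta$. After
$$T=\Bigl\lceil\tfrac{\beta}{\varepsilon}\bigl(\ln M-Nn\ln(1-\varepsilon)\bigr)\Bigr\rceil$$
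requests, every $\nu_c$ is at least $Nn$. An executed move is used at most $N$ times, so each class has actually been charged at least $n$ times. At most $T/N+M+Q$ moves have been executed. Let $N\to\infty$, then $\varepsilon\to0$, and finally $\beta\to\alpha(A)$. $\square$

## A.3 Thresholds and Parities

*The slope in Corollary 10.* Any three classes give $\alpha\ge3$. Let $p$ be a weighted witness.

For thresholds, choose a weighted median class $c$. The classes below $c$ are either absent or form the lighter side of a probe, so they weigh at most $1$. The same holds above $c$. Since $p_c\le1$, we have $|p|\le3$.

For parities, suppose $|p|>3$. Let $f(q)$ be the output of a block whose complement weighs at most $1$, and put $f(0)=0$. For distinct nonzero $q,q'$, some class agrees with $f$ on all of $q$, $q'$ and $q+q'$. Thus $f$ is linear, and it is the row of some class $c$. Every other class disagrees with $c$ on more than half of the probes. Averaging over probes gives $(|p|-p_c)/2\le1$, a contradiction. $\square$

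*Proof of Proposition 11, dimension three.* Eight classes need three binary probes, so Lemma 3(d) gives the lower bound $3e+3$. By Theorem 8, it remains to give an unending strategy with $\sigma_3(\mu)\ge\tau-1$.

We may replace counts by lower bounds. We may also *normalise* by subtracting $1$ from every count and $3$ from $\tau$. If a stage ends with $\sigma_3(\mu)\ge\tau$, we *restart* with fresh counts, which is valid because $\sigma_3$ is superadditive.

*Stage 1.* Ask the three coordinates and their sum. After the first three answers, $\sigma_3$ equals $0,1,2$ in turn. After the fourth, the sorted counts are $(0,2,2,2,2,2,2,4)$ or $(1,1,1,1,3,3,3,3)$. Restart in the first case. In the second, the four classes of count $1$ are affinely independent. Normalise and enter Stage 2.

*Stage 2.* Here $\tau=1$, four affinely independent classes have count $0$, and the other four have count $2$. Ask the three parities that split the first quadruple into pairs. These probes do not distinguish the two classes of a coset of their common kernel, and each coset has one class in each quadruple.

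After the first two answers, $\sigma_3$ equals $1,2$ in turn. The three answers add either $(0,2,2,2)$ or $(1,1,1,3)$, in some order, to both quadruples. In the first case $\sigma_3=4=\tau$, and we restart. In the second, the counts are $(1,1,1,3,3,3,3,5)$. Normalise and enter Stage 3.

*Stage 3.* Here $\tau=1$, three classes have count $0$, and the others have count at least $2$. Choose affine coordinates in which the three are $100,010,001$, and ask these coordinates. Each answer charges at least one of the three, and every other triple has total at least $2$. The invariant therefore holds after the first two answers.

If the answer word has weight $1$, the three counts are $(0,2,2)$ and all others are at least $3$. For weight $2$, they are $(1,1,3)$ and all others are at least $2$. For weight $3$, all counts are at least $2$. In these cases we restart.

If the answer word is $000$, the classes $100,010,001,000$ have counts at least $1$, and the others have counts at least $4$. Normalise and enter Stage 2. $\square$

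*Proof of Proposition 11, dimension five.* For a strategy padded to eleven binary probes, each class accounts for $1+11+55=67$ answer words, and these sets must be disjoint. Since $32\cdot67>2^{11}$, at least twelve probes are needed.

Ask the five coordinates, and translate the classes so that all answers are $0$. Then ask the sum of the coordinates.

If the answer is $1$, the live classes are zero and the five unit vectors, with two lives each. They are affinely independent, so probes realise every bipartition of them. Assign them distinct words of the shortened Hamming code of length six and distance three. Six further probes suffice.

If the answer is $0$, the zero class has three lives, and the fifteen vectors of weight one or two have one life each. Appending a parity bit identifies these fifteen vectors with the edges of the complete graph on six vertices. Probes then correspond to cuts. Label the vertices by $\mathbb F_2^3\setminus\{000,111\}$, and ask the three coordinate cuts.

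The answer $000$ leaves only the zero class. The answer $111$ leaves three edges. Any other answer leaves two edges, and at most two lives on the zero class. At most four lives remain, so three more probes suffice by Lemma 3(a). The total is twelve. $\square$

## A.4 The Comparison Gadget

*Proof of Lemma 16* We first prove two upper bounds.

**Column bound.** Suppose $x_w=0$, and let $y_i$ be the largest number of lives in column $i$. We claim that $V(x)\le t$ if
$$\max(x_o,1)+\sum_iy_i\le t\tag{2}$$
and any two classes in a common column have at most $t$ lives together.

Induct on $t$. If all $y_i$ vanish, then $V(x)=x_o\le t$. Otherwise choose $i$ with $y_i$ largest.

Suppose first that $x_o\le1$ and that $y_j=0$ for all $j\ne i$. The $i$th column probe puts all live classes in distinct blocks, and any two classes have at most $t$ lives. While two classes are live, each repetition of this probe lowers the largest total of a pair by at least one. That total equals $V$ once the game ends. Hence $V(x)\le t$ by Lemma 3(b).

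Otherwise every answer to the $i$th column probe lowers the left side of (2). The large block lowers $y_i$, and a singleton lowers $\max(x_o,1)$ or some other $y_j$. For $j\ne i$ we already have $2y_j\le y_i+y_j\le t-1$. A pair in column $i$ loses a life if both members are live, and otherwise has total at most $y_i\le t-1$. Every successor therefore satisfies the hypotheses with $t-1$, which proves the claim.

**Fork bound.** Write $(\theta,\lambda,\lambda',\zeta,\omega)$ for the position with $\theta$ lives on $o$, $\lambda$ on each $u_i$, $\lambda'$ on each $u'_i$, $\zeta$ on $z$ and $\omega$ on $w$. Negative marker entries are read as zero. We claim that the value is at most $t$ if some integer $E\ge0$ satisfies
$$\min(\theta,\lambda,\lambda')\ge E\ge\max(2\zeta-\lambda-\lambda',\,\omega),\tag{3}$$
$$\max(\theta,E+1)+(k-1)\max(\lambda,\lambda')\le t,\tag{4}$$
$$\theta+(k-1)\min(\lambda,\lambda')\le t-1.\tag{5}$$

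Assume $\lambda\ge\lambda'$ by symmetry, and induct on $E$. If $E=0$, then $\omega=0$ and $\zeta\le\lambda$. The column bound applies by (4), since $2\lambda\le(k-1)\lambda\le t$.

If $E\ge1$, ask the fork probe that has $\{u_1,\dots,u_{k-1}\}$ as a block.

- That block leads to $(\theta-1,\lambda,\lambda'-1,\zeta-1,\omega-1)$. This satisfies (3)–(5) with $E-1$ and $t-1$.
- The block containing $o$ leads to $(\theta,\lambda-1,\lambda',\zeta-1,\omega-1)$. Here $\max(\theta,E)=\theta$. We have $\theta+(k-1)(\lambda-1)\le t-2$ by (4), and $\theta+(k-1)\lambda'\le t-1$ by (5). Again (3)–(5) hold with $E-1$ and $t-1$.
- After either marker answer, deleting at most two lives gives $(\theta-1,\lambda-1,\lambda'-1,\zeta-2,\omega-1)$. Condition (3) holds with $E-1$, and the left sides of (4) and (5) fall by $k\ge3$. This position has value at most $t-3$. By Lemma 3(c), the actual successor has value at most $t-1$.

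Every answer leaves value at most $t-1$, which proves the claim.

**(a)** For $m\ge1$, apply the column bound with $t=km$. For $m=0$, the position is zero.

**(b)** Apply the fork bound with $\theta=\lambda=\lambda'=E=m$ and $t=km+1$. Its induction step gives the assertion about answers, for either fork probe by symmetry.

**(c)** The sets $\{o,u_1,\dots,u_{k-1}\}$ and $\{o,u'_1,\dots,u'_{k-1}\}$ are isolation witnesses, also after adding probes constant on the core. Consider positions with $x_o=m$ and $x_{u_i}=x_{u'_i}=y_i$ for all $i$, in which $x_z>y_1$ or $x_w>0$. We show by induction on $\sum_iy_i$ that
$$V(x)\ge m+\sum_iy_i+1 .$$

If the sum is zero, apply Lemma 3(a) to $o$ and a live marker. Otherwise take an optimal probe, and answer with the block containing $o$.

If the probe is a column probe with $y_i\ge1$, the successor is a position of the same kind, with the sum reduced by one. Induction bounds its value below by $m+\sum_iy_i$. For every other probe, at least one of the two isolation witnesses loses no life, and Lemma 3(a) gives the same bound. Lemma 3(b) completes the induction. Taking every $y_i=m$ proves (c). $\square$
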